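# Lossless and Scalable Incremental Robustness Analysis of Neural Network Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Seiler, Dullerud, and Hu recently showed how to certify an uncertain neural network (NN) feedback loop from a Lipschitz estimate and linear matrix inequalities (LMIs) of depth-independent size. Their procedure has no guarantee relative to the full-order semidefinite program (SDP), and we show that it can lose an arbitrarily large factor. This paper gives a lossless reduction. The full-order SDP is feasible if and only if one small LMI can be satisfied using a weighted Lipschitz bound for a slightly widened network. The LMI dimension is bounded independently of the depth and of all hidden widths. If the network has $N\ge3$ layers and the Lipschitz estimator is suboptimal by a factor $\sqrt{1+\eta}$, the worst-case loss in gain margin is $\sqrt{1+\eta}\,(1+\Theta(\min\{1/N,\sqrt{\eta/N}\}))$. Without widening, it is exactly $\sqrt{1+\eta}\,\sec^N(\pi/N)$. A multi-round algorithm finds the weights. Its number of rounds depends only on the input and output dimensions of the network and, logarithmically, on a feasibility margin.

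## I. Introduction

Feedback systems with NN components need stability and performance guarantees that remain computable as the network grows. Integral quadratic constraints (IQCs) [2] provide such guarantees through an SDP with one multiplier per neuron [1], [3], [4]. The dimension of this full-order SDP grows with the number of neurons. Sparse solvers lower its cost [5], [6], but they still optimize over the plant and all layers together.

Lipschitz estimation is a more special problem, and it has much lighter algorithms. LipSDP [7] can be approximated layer by layer [8], [10] or solved by first-order methods [9], and layerwise methods now cover residual networks [11]. It is therefore natural to ask how much of the closed-loop problem can be delegated to a Lipschitz estimator.

The closest work, and to our knowledge the strongest result on this question, is [1]. Its Theorem 2 takes the multipliers of the first $N-1$ layers from a Lipschitz estimator and then checks LMIs whose size depends on the last two layer widths. An alternating scheme, called ABCD, refines the result. The reported numerical performance is good. However, the conservatism is not bounded, and failure of ABCD gives no information about the full-order SDP.

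This paper removes both limitations. Its contributions are as follows.

- We give a reduced condition that is necessary and sufficient for the full-order SDP. The first $N-1$ layers enter only through one Lipschitz bound, and the LMI is never larger than that of [1] (Theorem 1).
- We determine the loss caused by an inexact estimator, with upper and lower bounds of matching order in both depth and accuracy. For the weighted small-gain test on the unwidened network, we find the worst-case loss exactly (Theorems 1 and 3).
- We give a complete multi-round algorithm whose round bound does not involve the depth or the hidden widths (Theorem 2). In contrast, ABCD can lose an unbounded factor even with an exact LipSDP solver (Proposition 1).

The constant $\sec^N(\pi/N)$ is that of the classical secant criterion for cyclic systems [12], [13], and our geometric rescaling of the layers follows [13]. That criterion shows how much phase information can improve on small gain in a cycle with scalar gains. We prove a converse for arbitrary weight matrices and plants. The other tools we borrow are the Kalman–Yakubovich–Popov (KYP) lemma [14], its finite-frequency version [15], and Vaidya's cutting-plane method [17].

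Section II states the problem, and Section III recalls the conditions of [1]. Section IV defines the widened network. Section V contains the main results, and Section VI shows that they are sharp. Proofs are in the appendices.

## II. Problem Formulation

### A. Notation

We write $|y|$ for the Euclidean norm and $\|S\|$ for the spectral norm. For a real symmetric matrix $S$, let $S[y]:=y^*Sy$, and let $S[y,z]$ be this form evaluated on the stacked vector. Quadratic forms are identified with their matrices, so $\prec0$ means negative definite in all the variables shown. Inequalities between real quadratic forms extend to complex vectors, with real parts taken in the cross terms. The trace inner product is $\langle\cdot,\cdot\rangle$.

### B. System Model and Objectives

We use the model of [1]. The plant is

$$
\begin{aligned}
x_{k+1}&=A_Gx_k+B_{G1}w_k+B_{G2}q_k+B_{G3}d_k,\\
v_k&=C_{G1}x_k+D_{G12}q_k+D_{G13}d_k,\\
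p_k&=C_{G2}x_k+D_{G21}w_k+D_{G22}q_k+D_{G23}d_k,\\
e_k&=C_{G3}x_k+D_{G31}w_k+D_{G32}q_k+D_{G33}d_k .
\end{aligned}\tag{1}
$$

The network has $N\ge2$ layers and maps $v\in\mathbb R^{n_v}$ to $w\in\mathbb R^{n_w}$ by

$$
h^0=v,\qquad h^l=\phi(W_lh^{l-1}+b_l)\in\mathbb R^{n_l},\qquad w=h^N. \tag{2}
$$

The activation $\phi$ acts componentwise, has slopes in $[0,1]$, and vanishes at zero. The perturbation $q=\Delta_{\rm U}(p)$ is causal with $\Delta_{\rm U}(0)=0$, and the loop is well posed.

The perturbation satisfies finitely many incremental $\rho$-hard IQCs with $\rho\in(0,1]$. That is, stable filters with zero initial state map the difference of any two input-output pairs of $\Delta_{\rm U}$ to signals $r^{(i)}$ satisfying $\sum_{k=0}^K\rho^{-k}M_i[r_k^{(i)}]\ge0$ for all $K$.

The objective is to certify incremental convergence and an incremental $\ell_2$-gain bound $\sqrt\gamma$ from $d$ to $e$. The level $\gamma>0$ is fixed unless stated otherwise.

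## III. Incremental IQC-Based Stability and Performance Analysis

From now on, variables in quadratic forms represent increments. Let $\zeta$ collect the plant and filter states, and put $\xi=(\zeta,q,d)\in\mathbb R^m$. Then $v=E\xi$ for a matrix $E$. The next state $\zeta_+$ and the outputs $r^{(i)}$ and $e$ are linear in $(\xi,w)$. For $P\succ0$ and $\alpha_i\ge0$, define

$$
\Pi(\xi,w):=P[\zeta_+]-P[\zeta]+\sum_i\alpha_iM_i[r^{(i)}]+|e|^2-\gamma|d|^2 .
$$

Set $n:=N-1$. Assume $W_N\ne0$ and take a rank factorization $W_N=UV$, where $V$ has $n_z:=\operatorname{rank}W_N$ rows. For $h=(h^1,\dots,h^n)$, $h^0=v$, and diagonal $\Lambda_l\succeq0$, define

$$
\begin{aligned}
\mathcal N_\Lambda(v,h)&:=\sum_{l=1}^n2(h^l)^{\mathsf T}\Lambda_l(W_lh^{l-1}-h^l),\\
\Omega(\xi,w,z)&:=\Pi(\xi,w)+2w^{\mathsf T}\Lambda_N(Uz-w).
\end{aligned}
$$

Here $\Lambda=(\Lambda_1,\dots,\Lambda_n)$. The *full-order LMI* is

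$$
\Omega(\xi,w,Vh^n)+\mathcal N_\Lambda(E\xi,h)\prec0, \tag{3}
$$

with decision variables $P,\alpha,\Lambda,\Lambda_N$. If it is feasible, then by [1, Theorem 1] the incremental $\ell_2$ gain is at most $\sqrt\gamma$, and $|x_k-x_k'|\to0$ for any two trajectories with $d=0$. We say that (3) holds with *gain margin* $\Gamma$ if it is feasible when $W_N$ is replaced by $\Gamma W_N$.

Theorem 2 of [1] fixes an input weight $Y_1\prec0$ and multipliers $\Lambda$. It then gives LMIs of dimension at most $m+n_w+n_{N-1}$ that imply (3) with the same $\Lambda$. To obtain $\Lambda$ without solving (3), the method minimizes a Lipschitz bound for the first $N-1$ layers. This choice is what can make it conservative.

## IV. Lipschitz Constant Estimation with Pilot Neurons

A Lipschitz bound for $v\mapsto z=Vh^n$ cannot detect the sign of the correlation between $v$ and $z$. To make that correlation visible, we add $n_v$ *pilot neurons* to each of the first $n$ layers. They carry a copy of the input to the output. They are ordinary slope-restricted neurons, so existing feedforward estimators apply unchanged. They are used only in the analysis.

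A triple of *weights* consists of $X\succ0$ and $T\succ0$ of order $n_v$, and $Z\succeq0$ of order $n_c:=n_v+n_z$. The widened network has layer matrices

$$
\widehat W_1=\begin{bmatrix}T^{1/2}\\W_1\end{bmatrix}X^{-1/2},\qquad \widehat W_l=\operatorname{diag}(I,W_l)\quad(2\le l\le n),
$$

and output matrix $Z^{1/2}\operatorname{diag}(T^{-1/2},V)$. We also allow *pilot-free weights*, for which $T=0$, $Z=\operatorname{diag}(0,Z_{22})$, and the pilots are deleted.

Write the input as $X^{1/2}v$ and the pilot states as $T^{1/2}s^l$, with $s^0=v$. The squared LipSDP bound $L_*=L_*(X,Z,T)$ of this network is the infimum of all $L$ such that

$$
\mathcal N_\Lambda(v,h)+\sum_{l=1}^n2(s^l)^{\mathsf T}T^{1/2}D_lT^{1/2}(s^{l-1}-s^l)+Z[s^n,Vh^n]-L\,X[v]\preceq0 \tag{4}
$$

for some diagonal $\Lambda_l,D_l\succeq0$. When every $D_l=I$, the pilot term equals

$$
\mathcal R_T(v,s):=T[v]-T[s^n]-\sum_{l=1}^nT[s^l-s^{l-1}]. \tag{5}
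$$

**Definition 1.** An estimator is *$\eta$-accurate* if it returns $L\in[L_*,(1+\eta)L_*]$. It is *primal-dual* if it also returns a dual point of LipSDP that proves this accuracy. Such a point is a matrix $\Sigma\succeq0$, indexed by $(v,h,s)$, that has nonnegative inner product with the form multiplying each diagonal entry of $\Lambda_l$ and $D_l$ in (4), and satisfies

$$
\langle\Sigma,X[v]\rangle=1,\qquad \langle\Sigma,Z[s^n,Vh^n]\rangle\ge L/(1+\eta).
$$

Any method that constructs feasible points of LipSDP, including those of [8]–[10], returns some $L\ge L_*$.

## V. Lossless Stability and Performance Analysis

### A. Reducing the LMI Dimension Without Loss

Let $Q$ be symmetric of order $n_c$. Call $Q$ *valid* if $\mathcal N_\Lambda(v,h)-Q[v,Vh^n]\preceq0$ for some $\Lambda$, and *strictly valid* if this holds with $\prec$. Call $Q$ *admissible* if the *reduced LMI*

$$
\Omega(\xi,w,z)+\sigma\,Q[E\xi,z]\prec0 \tag{6}
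$$

is feasible in $P,\alpha,\Lambda_N$ and $\sigma>0$. Here $z$ is a free vector, so (6) has dimension

$$
m+n_w+n_z\le m+n_w+\min\{n_w,n_{N-1}\}.
$$

The admissible matrices form an open convex cone, and decreasing $Q$ preserves admissibility. We first record a variant of [1, Lemma 1].

**Lemma 1.** The following are equivalent:

(a) the full-order LMI (3) is feasible;

(b) some valid $Q$ is admissible;

(c) some strictly valid $Q$ is admissible.

Moreover, if (3) is feasible with a given $\Lambda$, then $Q_\Lambda[v,z]:=\max\{\mathcal N_\Lambda(v,h):Vh^n=z\}$ is valid and admissible.

**Remark 1.** The matrix $Q_\Lambda$ is computed by one block elimination pass, like those in [1], [11]. By Lemma 1, the LMI (6) with $Q=Q_\Lambda$ succeeds whenever [1, Theorem 2] succeeds with the same $\Lambda$, for any $Y_1$.

The main theorem shows that the hidden multipliers need not be passed to the control analysis at all. Given weights and a number $L$, define

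$$
Q_L:=L\operatorname{diag}(X,0)-Z .
$$

For $N\ge3$, also define

$$
S_N:=\sec^N\frac\pi N,\qquad \varepsilon_N(\eta):=\min\Big\{\frac1N,\sqrt{\frac\eta N}\Big\}.
$$

**Theorem 1.** For every system in Section II and every $\gamma>0$, the following hold.

(i) *Sufficiency.* Suppose $Q_L$ is admissible for some weights and some $L\ge L_*$. Then (3) is feasible. Hence the loop is incrementally convergent, with incremental $\ell_2$ gain at most $\sqrt\gamma$.

(ii) *Necessity.* If (3) is feasible, then $Q_{L_*}$ is admissible for some weights with $X=T=I$ and $Z\succ0$.

(iii) *Inexact estimation.* Let $N\ge3$ and $\eta\ge0$. Suppose (3) holds with gain margin

$$
\Gamma\ge\sqrt{1+\eta}\,\big(1+70\,\varepsilon_N(\eta)\big). \tag{7}
$$

Then there are weights such that $Q_L$ is admissible for every $L\in[L_*,(1+\eta)L_*]$.

(iv) *No pilots.* Statement (iii) holds with pilot-free weights if (7) is replaced by

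$$
\Gamma\ge\sqrt{1+\eta}\;S_N. \tag{8}
$$

By (i) and (ii), the reduced and full-order conditions certify exactly the same values of $\gamma$. By (iii), the loss beyond the estimator's own factor is $1+O(\sqrt{\eta/N})$, so the guarantee improves with depth. Since $S_N=1+\pi^2/(2N)+O(N^{-2})$, part (iv) shows that an optimally weighted small-gain test is asymptotically lossless for deep networks. This holds uniformly over plants, widths, and weight matrices.

The idea behind (iii) and (iv) is that the cross term between $v$ and $z$ closes the layers into a cycle of length $N$. Multiplying every link by an $N$th root of unity preserves the certificate. By convexity, so does multiplying by any point of the polygon spanned by these roots. The phase of the cross term can therefore be rotated at a small cost in gain, and the KYP lemma turns this freedom into Lipschitz weights.

**Remark 2 (Linear output layer).** Suppose instead that $w=Vh^N$ with $V$ of full row rank, and that $\Pi(0,w)\ge0$ always holds, as it does when $D_{G21}=0$. Take $n=N$, $z=w$, and $\Omega=\Pi$. The only sign property of $\Omega$ used in Appendix I is that it is nonnegative when all arguments other than $z$ vanish. The results of this section therefore hold with $N+1$ in place of $N$. The LMI then has dimension $m+n_w$, which involves no layer width.

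### B. Multi-Round Updates with a Termination Guarantee

It remains to find the weights. Scale the factorization $W_N=UV$ so that $\operatorname{diag}(I,-I)$ is valid. This takes one LipSDP-feasible bound for $v\mapsto z$.

**Definition 2.** The problem has *interface margin* $\delta\in(0,1]$ if there is a strictly valid $Q$ with $\|Q\|\le1$ such that $Q+\delta I$ is admissible.

By Lemma 1, (3) is feasible exactly when such a $\delta$ exists. The margin depends on the hidden layers only through their cone of valid matrices. It places no restriction on the size or conditioning of the hidden multipliers.

We use Vaidya's method [17] in the following form; see also [18, Table 1]. Let a convex subset of $[-R,R]^D$ be given by a separation oracle. After $O(D\log(DR/r_0))$ queries, each with $\operatorname{poly}(D)$ additional arithmetic, the method either queries a point of the set or proves that the set contains no ball of radius $r_0$.

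**Algorithm 1.** Given $\delta$, set $\eta=10^{-6}\min\{\delta,N\delta^2\}$ and $r_0=10^{-8}\delta^3$. Run Vaidya's method over symmetric triples, with the Frobenius norm and $R=2$. Answer each query $(X,Z,T)$ as follows.

1. If $0\prec X,Z,T\prec I$ fails, return a cut from a violating eigenvector.
2. Otherwise, solve (6) with $Q=Q_{1+\eta}$. If it is infeasible, return the cut given by its dual certificate.
3. Otherwise, call an $\eta$-accurate primal-dual estimator. If $L\le1+\eta$, stop with **Certified**.
4. Otherwise, return the following cut on $(X',Z',T')$:

$$
\big\langle\Sigma,\ \mathcal R_{T'}(v,s)+Z'[s^n,Vh^n]-X'[v]\big\rangle\le0. \tag{9}
$$

If Vaidya's method ends without a certificate, report **No margin $\delta$**.

**Theorem 2.** Let $N\ge3$. Algorithm 1 stops after $O(n_c^2\log(n_c/\delta))$ rounds, where the implied constant is absolute. Each round uses at most one reduced LMI and one Lipschitz estimate. If the output is **Certified**, then (3) is feasible. If the problem has interface margin $\delta$, then the output is **Certified**.

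Running the algorithm with $\delta=1,\frac12,\frac14,\dots$ therefore certifies every $\gamma$ for which (3) is feasible. Table I compares the methods.

**Table I.** Worst-case loss in gain margin relative to (3), with an exact LipSDP solver and $N\ge3$.

| Method | Control-analysis LMI dimension | Loss factor |
|---|---|---|
| Full-order SDP | $m+\sum_ln_l$ | $1$ |
| [1, Theorem 2] with ABCD | $m+n_w+n_{N-1}$ | unbounded |
| Theorem 1 without pilots | $m+n_w+\operatorname{rank}W_N$ | $\sec^N(\pi/N)$ |
| Theorem 1 with pilots | $m+n_w+\operatorname{rank}W_N$ | $1$ |

## VI. Implications and Limitations of Theorem 1

Consider the scalar system

$$
x_{k+1}=d_k,\quad v_k=x_k-q_k,\quad p_k=e_k=w_k,\quad W_1=\dots=W_n=1,\quad W_N=g>0. \tag{10}
$$

Take $U=g$ and $V=1$. Let $\Delta_{\rm U}$ be the identity, described by the IQC with $r=p-q$ and $M_1=-1$. The loop is well posed because the network is continuous and nondecreasing.

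**Theorem 3 (Sharpness).** Let $N\ge3$ and $\eta\ge0$. For the system (10), the LMI (3) is feasible for some $\gamma$ whenever $g<S_N$. Suppose the estimator returns $L=(1+\eta)L_*$. If $Q_L$ is admissible for some weights and some $\gamma$, then

$$
g<\frac{S_N}{\sqrt{1+\eta}\,(1+\varepsilon_N(\eta))}.
$$

If the weights are pilot-free, then $g<1/\sqrt{1+\eta}$.

Thus (7) is optimal up to the constant $70$, which cannot be lowered below $1$. The bound (8) is exactly optimal.

The same system separates our method from that of [1].

**Proposition 1.** Let $N\ge3$. Suppose $\Lambda$ is optimal for the LipSDP problem of the first $N-1$ layers, with any input weight $Y_1\prec0$.

(a) For the system (10) with $g\ge N/(N-2)$, the condition of [1, Theorem 2] fails for every $\gamma$.

(b) Add a parallel scalar chain with first weight $K>0$, further hidden weights $1$, and weight $0$ in the last layer. Then (3) is still feasible for some $\gamma$ whenever $g<S_N$. The condition of [1, Theorem 2] fails for every $\gamma$ once $g\ge2/K$.

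In both cases, ABCD with an exact LipSDP solver fails in every round.

For $N=3,4,10$, the thresholds in (a) are $3$, $2$, and $1.25$. Algorithm 1 certifies a finite gain for all $g$ below $8$, $4$, and $1.65$, respectively. In (b), the ratio of the two thresholds tends to infinity with $K$.

Three limitations should be noted. Losslessness is relative to (3), which is itself only sufficient for stability. Theorem 2 requires dual information, which the layerwise estimators [8], [10] do not supply, although Theorem 1 applies to them. Finally, the cost of each Lipschitz estimate still grows with the network, and we make no claim about running times in practice.

## VII. Conclusion

Incremental IQC analysis of NN feedback systems reduces without loss to Lipschitz estimation and one small LMI. We found the sharp order of the loss under inexact estimation and the exact loss without pilot neurons. We also gave a complete algorithm whose round bound involves neither the depth nor the hidden widths.

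## Appendix I. Omitted Proofs for Section V

We use Finsler's lemma in this form: if a quadratic form $f$ is negative definite on $\ker J$, then $f(y)-\tau|Jy|^2\prec0$ for all large $\tau$. We write

$$
Q[v,z]=A[v]-2v^{\mathsf T}Bz-C[z]. \tag{11}
$$

Setting $h=0$ shows that $A\succ0$ when $Q$ is strictly valid. Setting $\xi=w=0$ in (6) shows that $C\succ0$ when $Q$ is admissible.

### A. Proof of Lemma 1

Suppose (3) holds. Setting $\xi=w=0$ gives $\mathcal N_\Lambda(0,h)\prec0$. Since $V$ has full row rank, the maximum defining $Q_\Lambda$ is attained and is a quadratic form. It is valid by construction. Evaluating (3) at the maximizer gives (6) with $\sigma=1$. This proves (a)$\Rightarrow$(b) and the last assertion.

For (b)$\Rightarrow$(c), take $\Lambda_l^\circ=t^{2l}I$ and $y^l=t^lh^l$. Then $\mathcal N_{\Lambda^\circ}(0,h)=-2|y|^2+O(t)|y|^2$, which is negative definite for small $t>0$. By Finsler's lemma, $\operatorname{diag}(I,0)$ is strictly valid. Adding a small positive multiple of it to a valid admissible matrix gives (c).

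For (c)$\Rightarrow$(a), put $z=Vh^n$ in (6) and add $\sigma$ times the strict validity inequality. The first inequality is strict if $(\xi,w)\ne0$, and the second is strict if $h\ne0$. Their sum is (3) with multipliers $\sigma\Lambda$. ∎

### B. Phase Rotation

We need the following case of the strict KYP lemmas. Let $\Theta(y,\chi)$ be a real quadratic form, let $v=J\chi$ have the same dimension as $y$, and let $0<\vartheta\le\pi$. Suppose $\Theta(e^{i\theta}v,\chi)<0$ for all complex $\chi\ne0$ and all $|\theta|\le\vartheta$. Then there are real symmetric matrices $H$ and $F\succeq0$ such that

$$
\Theta(y,\chi)+H[v]-H[y]+(2-2\cos\vartheta)F[y]-F[v-y]\prec0. \tag{12}
$$

If $\vartheta=\pi$, one can take $F=0$.

This is the result of [15] for $\vartheta<\pi$, and of [14] for $\vartheta=\pi$, applied to the delay system $y_+=J\chi$. The usual statement adds $H'[v]-H'[y]+2y^{\mathsf T}Fv-2\cos\vartheta\,F[y]$ to $\Theta$. Taking real parts and setting $H=H'+F$ gives (12). Our use of the case $\vartheta=\pi$ is close to Ando's characterization of the numerical radius [16].

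For $N\ge3$, define

$$
\kappa(\vartheta):=\left(\frac{\cos(\pi/N)}{\cos((\pi-\vartheta)/N)}\right)^N=\exp\Big(-N\int_{(\pi-\vartheta)/N}^{\pi/N}\tan t\,dt\Big). \tag{13}
$$

In particular, $\kappa(\pi)=1/S_N$.

**Lemma 2.** Let $N\ge3$, and let $Q$ in (11) be strictly valid with $C\succeq0$. Let $0<\vartheta\le\pi$ and $\kappa=\kappa(\vartheta)$. Then (12) holds for some $\Lambda,H,F$, where $\chi=(v,h)$, $z=Vh^n$, and

$$
\Theta(y,\chi)=\mathcal N_\Lambda(v,h)-A[v]+\kappa^2C[z]+2\kappa\,y^{\mathsf T}Bz .
$$

Here $F\succeq0$, and $F=0$ if $\vartheta=\pi$.

*Proof.* Let $\bar\Lambda$ witness strict validity. In the blocks $h^0,\dots,h^n$, write the matrix of $\mathcal N_{\bar\Lambda}-Q$ as $\mathsf D+\mathsf K+\mathsf K^{\mathsf T}$. Here $\mathsf D$ is block diagonal. The matrix $\mathsf K$ has the blocks $\bar\Lambda_lW_l$ in positions $(l,l-1)$ and the block $BV$ in position $(0,n)$.

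Suppose $\omega^N=1$. The unitary substitution $h^l\mapsto\omega^{-l}h^l$ fixes $\mathsf D$. Because $\omega^{-n}=\omega$, it multiplies every block of $\mathsf K$ by $\omega$. Hence

$$
\mathsf D+t\mathsf K+\bar t\,\mathsf K^{\mathsf T}\prec0 \tag{14}
$$

whenever $t$ is an $N$th root of unity. By convexity, (14) holds on the regular polygon with these vertices.

For $|\psi|\le\pi/N$ and $c\ge0$, the point $ce^{i\psi}$ lies in this polygon exactly when $c\cos(\pi/N-|\psi|)\le\cos(\pi/N)$. Thus (14) holds for $t=ce^{i\theta/N}$ with $c=\kappa^{1/N}$ and $|\theta|\le\vartheta$.

Substitute $h^l\mapsto t^lh^l$ in (14), and put $\Lambda_l=c^{2l}\bar\Lambda_l$. The result is

$$
\mathcal N_\Lambda(v,h)-A[v]+c^{2n}C[z]+2\kappa\operatorname{Re}(e^{i\theta}v^*Bz)\prec0 .
$$

The multipliers do not depend on $\theta$, and $c^{2n}\ge\kappa^2$. The hypothesis of (12) follows. ∎

### C. Construction of the Weights

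Let $\mathcal K$ be the set of symmetric triples $(X,Z,T)$ with $T\succeq0$ such that

$$
\mathcal N_\Lambda(v,h)+\mathcal R_T(v,s)+Z[s^n,Vh^n]-X[v]\preceq0 \tag{15}
$$

for some $\Lambda$. This set is a convex cone. Setting $h=s=0$ shows that its members have $X\succeq0$. Weights that lie in $\mathcal K$ have $L_*\le1$.

**Lemma 3.** Let $N\ge3$, and let $Q$ be strictly valid with $C\succeq0$. Suppose that either (8) holds, or (7) holds with $\eta>0$. Then there are weights in $\mathcal K$ such that

$$
(1+\eta)X[v]-Z[v,z]\le Q[v,z/\Gamma]\qquad\text{for all }v,z. \tag{16}
$$

Under (8), the weights can be chosen pilot-free.

*Proof.* Since $\mathcal K$ is a cone, it suffices to prove (16) with a positive constant multiplying its right side. The form $Q$ is concave in $z$ and $A\succ0$, so $tQ[v,z]\le Q[v,tz]$ for $t\in(0,1]$. It therefore also suffices to prove (16) for any smaller value of $\Gamma$.

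The function $t^{-2}\log\sec t$ increases on $(0,\pi/3]$. Using this and the convexity of $t\mapsto 8^t$, we obtain

$$
S_N\le8^{3/N}\le1+21/N\le8. \tag{17}
$$

*Step 1: the full circle.* Apply Lemma 2 with $\vartheta=\pi$ and $\kappa_0=1/S_N$, and call the resulting matrix $H_0$. Setting $v=h=0$, and then $y=h=0$, gives $0\prec H_0\prec A$. Setting $y=\kappa_0H_0^{-1}Bz$ shows that the pilot-free weights

$$
\mathcal W_0=(X_0,Z_0,0),\qquad X_0=A-H_0,\qquad Z_0=\kappa_0^2\operatorname{diag}\big(0,\ C+B^{\mathsf T}H_0^{-1}B\big)
$$

lie in $\mathcal K$. Completing the square gives

$$
X_0[v]-Z_0[v,z]\le Q[v,\kappa_0z]. \tag{18}
$$

Replace $z$ by $z/\sqrt{1+\eta}$ and multiply by $1+\eta$. This proves the lemma under (8).

If $N\eta\ge1$, then (7) implies (8) by (17). From now on assume $0<b:=\sqrt{N\eta}<1$. Then $\varepsilon:=\varepsilon_N(\eta)=b/N$ and $\eta=b\varepsilon$.

*Step 2: a short arc.* Apply Lemma 2 with $\vartheta=2\arcsin(b/2)$, so that $2-2\cos\vartheta=N\eta$. Put $\kappa_1=\kappa(\vartheta)$. We have $\vartheta\le\pi b/3$ and $\tan(\pi/N)\le3\sqrt3/N$, so (13) gives

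$$
1-\kappa_1\le\vartheta\tan(\pi/N)\le5.5\,\varepsilon\le2b. \tag{19}
$$

With the resulting $H$ and $F$, put $Y=nF-H$. Define $\mathcal W_1=(X_1,Z_1,nF)$ by

$$
X_1=A+Y,\qquad Z_1[y,z]=(Y+N\eta F)[y]+2\kappa_1y^{\mathsf T}Bz+\kappa_1^2C[z].
$$

By (5) and the Cauchy–Schwarz inequality,

$$
\mathcal R_{nF}(v,s)\le nF[v]-nF[s^n]-F[v-s^n].
$$

Hence the left side of (15) for $\mathcal W_1$ is at most the left side of (12) at $y=s^n$. Therefore $\mathcal W_1\in\mathcal K$, and in particular $Y\succeq-A$.

Setting $v=h=0$ in (12) gives $-H\preceq F$, so $Y\preceq NF$. Consequently,

$$
\begin{aligned}
(1+\eta)X_1[v]-Z_1[v,z]&=Q[v,\kappa_1z]+\eta A[v]+\eta(Y-NF)[v]\\
&\le Q[v,\kappa_1z]+\eta A[v].
\end{aligned}\tag{20}
$$

*Step 3: making the output weight positive semidefinite.* The matrix $Z_1$ may be indefinite. By (5), the triple $\mathcal W_2=(A,\operatorname{diag}(A,0),A)$ lies in $\mathcal K$. Define

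$$
(X,Z,T)=\mathcal W_1+a\mathcal W_0+\tau\mathcal W_2,\qquad a=2bS_N,\qquad \tau=1+\frac{S_N}{2b}.
$$

This triple lies in $\mathcal K$, and $X,T\succeq\tau A\succ0$. Since $Y\succeq-A$ and $H_0^{-1}\succeq A^{-1}$,

$$
Z[y,z]\ge(\tau-1)A[y]+2\kappa_1y^{\mathsf T}Bz+a\kappa_0^2A^{-1}[Bz].
$$

The right side is nonnegative because $(\tau-1)a\kappa_0^2=1\ge\kappa_1^2$. Thus $(X,Z,T)$ is a triple of weights.

*Step 4: the loss.* Let $c=1+a+\eta(1+a+\tau)$. Use (18), (20), $X_0\preceq A$, and then the concavity of $Q$ in $z$:

$$
\begin{aligned}
(1+\eta)X[v]-Z[v,z]&\le Q[v,\kappa_1z]+aQ[v,\kappa_0z]+\eta(1+a+\tau)Q[v,0]\\
&\le c\,Q[v,z/\Gamma_0],
\end{aligned}
$$

where $\Gamma_0=c/(\kappa_1+2b)$. The denominator is at least $1$ by (19). By (17) and (19),

$$
\begin{aligned}
c-(\kappa_1+2b)&=(1-\kappa_1)+2b(S_N-1)+\eta(2+2bS_N)+\frac{\eta S_N}{2b}\\
&\le(5.5+42+18+4)\,\varepsilon .
\end{aligned}
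$$

Hence $\Gamma_0\le1+70\varepsilon\le\Gamma$. ∎

### D. Proof of Theorem 1

(i) Admissibility is an open condition, so we may increase $L$ slightly and assume that (4) is feasible. Put $s^l=v$ for all $l$. The pilot terms vanish, and (4) says that $Q_L$ is valid. Lemma 1 gives (3).

(ii) By Lemma 1, choose a strictly valid admissible $Q$. Put $X=T=I$ and $Z=\operatorname{diag}(I,0)-Q/\tau$. Since $C\succ0$, we have $Z\succ0$ for large $\tau$.

Let $\Lambda$ witness strict validity. By (5), $\tau$ times the left side of (15), with multipliers $\Lambda/\tau$, equals

$$
\mathcal N_\Lambda(v,h)-Q[s^n,Vh^n]-\tau\sum_{l=1}^n|s^l-s^{l-1}|^2 .
$$

The first two terms together are negative definite on the subspace $s^1=\dots=s^n=v$. By Finsler's lemma, the whole form is negative definite for large $\tau$. Hence $L_*\le1$ and $Q_{L_*}\preceq Q/\tau$, so $Q_{L_*}$ is admissible.

(iii) and (iv). Apply Lemma 1 with $U$ replaced by $\Gamma U$. After absorbing $\sigma$, this gives a strictly valid $Q$ with $C\succ0$ and $\Omega(\xi,w,\Gamma z)+Q[E\xi,z]\prec0$. Thus the form $Q[v,z/\Gamma]$ is admissible for the original system.

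Under (8), or under (7) with $\eta>0$, take the weights of Lemma 3. They have $L_*\le1$, so $L\le1+\eta$. By (16), $Q_L[v,z]\le Q[v,z/\Gamma]$, and $Q_L$ is admissible.

The remaining case is (7) with $\eta=0$. The admissible form $Q[v,z/\Gamma]$ is at least $Q[v,z]/\Gamma$, so it is also valid. Lemma 1 and part (ii) then apply. ∎

### E. Proof of Theorem 2

A **Certified** output is correct by Theorem 1(i). The search space has dimension $O(n_c^2)$, which gives the round bound.

Let $\mathcal T$ be the convex set of triples in $\mathcal K$ such that $0\prec X,Z,T\prec I$ and $Q_{1+\eta}$ is admissible. A query in $\mathcal T$ has $L_*\le1$, so it stops the algorithm with a certificate. It remains to show that all cuts are valid for $\mathcal T$, and that margin $\delta$ forces $\mathcal T$ to contain a ball of radius $r_0$.

*The cuts.* Step 1 is immediate. In Step 2, infeasibility of (6) gives a nonzero $\Sigma\succeq0$ with $\langle\Sigma,\Omega+\sigma Q[E\xi,z]\rangle\ge0$ for all values of the decision variables. Letting $\sigma\to0$ and $\sigma\to\infty$ shows that both terms pair nonnegatively with $\Sigma$. Every admissible $Q'$ therefore has $\langle\Sigma,Q'[E\xi,z]\rangle<0$. This separates the query from $\mathcal T$. If the functional vanishes identically, then $\mathcal T$ is empty and any cut is valid.

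In Step 4, $\langle\Sigma,\mathcal N_\Lambda\rangle\ge0$ for every $\Lambda$. By (15), every triple in $\mathcal K$ satisfies (9). At the query, the left side of (9) is at least $L/(1+\eta)-1>0$.

*A bounded triple.* Let $Q$ witness margin $\delta$, and let $\Gamma$ be the right side of (7). The choice of $\eta$ gives

$$
\Gamma\le(1+\eta/2)(1+0.07\delta)\le1+\delta/8 .
$$

Put $\widetilde Q[v,z]=Q[v,z/\Gamma]$. Then $\|\widetilde Q\|\le1$ and $\widetilde Q\preceq Q+(\delta/4)I$.

Take $(X,Z,T)$ from Lemma 3. In (15), the choice $h=0$, $s^l=v$ gives $Z[v,0]\le X[v]$. Then (16) at $z=0$ gives $X\preceq I/\eta$. The choice $h=0$, $s^1=v/2$, $s^2=\dots=s^n=0$ gives $T\preceq2X$.

To bound $Z$, set $\beta=1+4/\delta\le1/\eta$ and define

$$
Z^\flat[v,z]=\min_y\big(Z[v,z+y]+\beta|y|^2\big).
$$

Then $0\preceq Z^\flat\preceq Z$, so $(X,Z^\flat,T)\in\mathcal K$. Taking $y=-z$ gives $Z^\flat\preceq I/\eta$. Moreover,

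$$
\begin{aligned}
(1+\eta)X[v]-Z^\flat[v,z]&\le\max_y\big(\widetilde Q[v,z+y]-\beta|y|^2\big)\\
&\le\widetilde Q[v,z]+\frac{|v|^2+|z|^2}{\beta-1}\le\Big(Q+\frac\delta2I\Big)[v,z].
\end{aligned}
$$

*The ball.* Let $0\prec X',Z',T'\prec I$ be arbitrary. By (5), $\mathcal R_{I+T'}\le2|v|^2-|s^n|^2$. By the scaling of $V$, some $\Lambda$ satisfies $\mathcal N_\Lambda\le|v|^2-|Vh^n|^2$. Hence $(3I+X',Z',I+T')\in\mathcal K$. Consider the triples

$$
(X,Z^\flat,T)+\frac\delta{16}\,(3I+X',\ Z',\ I+T').
$$

They lie in $\mathcal K$, and their components are positive definite with norm below $3/\eta$. Their matrices $Q_{1+\eta}$ are at most $Q+\delta I$, so they are admissible. After multiplication by $\eta/3$, all these triples lie in $\mathcal T$. They contain an open ball of radius $\eta\delta/96>r_0$. ∎

## Appendix II. Omitted Proofs for Section VI

For the system (10),

$$
\Omega=P(d^2-x^2)-\alpha(w-q)^2+w^2-\gamma d^2+2\Lambda_Nw(gz-w).
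$$

At $x=d=0$ and $q=w=-1$ we have $v=1$. For complex $z$, the value of $\Omega$ there is $1-2\Lambda_N(1+g\operatorname{Re}z)$. Hence, for any $\gamma$,

$$
Q\text{ admissible and }Q[1,z]\ge0\quad\Longrightarrow\quad\operatorname{Re}z>-1/g. \tag{21}
$$

### A. Proof of Theorem 3

*Feasibility.* This is the secant computation of [13]. Put $t=g^{1/N}$, $\Lambda_l=\lambda t^{2l}$ for $l\le n$, and $\Lambda_N=\lambda$. On the subspace $x=d=0$, $q=w$, set $y_l=t^lh^l$ for $0\le l\le n$ and $y_N=w$. Then $y_0=-y_N$, and the left side of (3) equals

$$
y_N^2+2\lambda\sum_{l=1}^N(t\,y_ly_{l-1}-y_l^2).
$$

The signed cyclic shift is orthogonal, and its eigenvalues are the $N$th roots of $-1$. Hence $\sum y_ly_{l-1}\le\cos(\pi/N)\sum y_l^2$. If $g<S_N$, the displayed form is negative definite for large $\lambda$. Finsler's lemma then gives (3) with $\alpha=P$, $\gamma=2P$, and $P$ large.

*General weights.* Put $a=\sqrt{1+\eta}$, $\vartheta=\frac12\min\{1,\sqrt{N\eta}\}$, and $\theta=(\pi-\vartheta)/N$. Evaluate (4) at

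$$
v=1,\qquad h^l=(e^{i\theta}\cos\theta)^l,\qquad s^l=(a^{-1/n}e^{-i\vartheta/n})^l .
$$

A neuron whose output is $u$ times its input contributes a nonnegative multiple of $\operatorname{Re}u-|u|^2$. This is zero for the original neurons. It is nonnegative for the pilots, because $n\ge2$ gives

$$
\cos^{2n}(\vartheta/n)\ge1-\frac{\vartheta^2}n\ge1-\frac12\min\{1,\eta\}\ge\frac1{1+\eta}.
$$

Hence $Z[s^n,h^n]\le L_*X$. Dividing by $|s^n|^2=a^{-2}$ gives $Q_L[1,z]\ge0$ for

$$
z=h^n/s^n=a\,e^{i(\pi-\theta)}\cos^n\theta .
$$

Here $\operatorname{Re}z=-a\cos^N\theta$, so (21) gives $g<S_N\kappa(\vartheta)/a$. By (13),

$$
-\log\kappa(\vartheta)\ge\frac{\vartheta(\pi-\vartheta)}N\ge\frac{2\vartheta}N=\varepsilon_N(\eta).
$$

Thus $\kappa(\vartheta)\le1/(1+\varepsilon_N(\eta))$, which proves the first bound.

*Pilot-free weights.* Evaluating (4) at $v=h^l=1$ gives $Z_{22}\le L_*X$. Hence $Q_L[1,-a]\ge0$, and (21) gives $g<1/a$. ∎

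### B. Proof of Proposition 1

Let $u=1$ in case (a) and $u=(1,K)^{\mathsf T}$ in case (b). Then $W_1=u$ and $W_2=\dots=W_n=I$. Put $\mu=\min\{-Y_1[\xi]:E\xi=1\}>0$. The LipSDP problem for the first $n$ layers maximizes $\lambda$ subject to

$$
\mathcal N_\Lambda(v,h)+\lambda|h^n|^2-\mu v^2\preceq0 .
$$

Evaluating at $v=1$, $h^l=u$ gives $\lambda\le\mu/|u|^2$. The identity (5) shows that $\Lambda_l=\lambda I$ attains this value.

At any optimum, the form is negative semidefinite and vanishes at the point above. Its gradient therefore vanishes there, which gives $\Lambda_1u=\dots=\Lambda_nu=\lambda u$. So $\Lambda_l=\lambda I$ is the only optimal choice, whatever $Y_1$ is.

A success of [1, Theorem 2], or of either update in a round of ABCD, implies (3) with these multipliers. Lemma 1 would then make $Q_\Lambda$ admissible.

In case (a), let $h^l$ interpolate linearly from $h^0=1$ to $h^n=z=-(N-2)/N$. Then

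$$
\mathcal N_\Lambda=\lambda\big(1-z^2-(1-z)^2/n\big)=0 .
$$

Hence $Q_\Lambda[1,z]\ge0$, and (21) forces $g<N/(N-2)$.

In case (b), take $v=1$. Give the added chain the value $K/2$ in layer $1$, give the original chain the value $z=-K/2$ in layer $n$, and set all other neurons to zero. Then $\mathcal N_\Lambda=\lambda(K^2/2-2z^2)=0$, and (21) forces $g<2/K$.

Finally, with equal positive multipliers, the form of the added chain is negative definite at $v=0$ by (5). This chain does not enter $\Omega$. Giving it sufficiently small multipliers therefore extends any solution of (3) for the system (10) to the enlarged network. ∎
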